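\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\newcommand{\Id}{\mathrm{Id}}

\title{Parallel Bruhat decomposition without recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the bulk-synchronous parallel (BSP) model, matrix decompositions often admit a trade-off between communication and synchronization. Evtushevskaya-Konovalova and Tiskin recently obtained such a trade-off for the Bruhat decomposition of a non-singular $n\times n$ matrix on $p$ processors: computation $O(n^3/p)$, communication $O(n^2/p^\alpha)$ and $O(p^\alpha)$ supersteps, for $1/2\le\alpha\le 2/3$. We give a simpler, self-contained proof of these bounds, valid in exact arithmetic over any field whenever $n\ge p$. Their recursion on banded elimination matrices is replaced by a single sweep over the input, in which each entry of the factors is assigned at most once.
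\end{abstract}

\section{Introduction}

Every non-singular matrix $A$ over a field can be reduced to a permutation matrix by triangular transformations. This fact has three common forms:
\begin{equation}\label{e-forms}
A=U_1PU_2,\qquad A=LPU,\qquad LAU=P.
\end{equation}
Here $L$ is lower-triangular, $U$, $U_1$, $U_2$ are upper-triangular, and $P$ is a permutation matrix; the matrices differ from one form to another. The first form is the classical Bruhat decomposition. Evtushevskaya-Konovalova and Tiskin \cite{EKT} studied its BSP complexity by way of the third form. Their main result is the following, where we make their slackness condition $n\gg p$ explicit.

\begin{theorem}\label{t-main}
Let $1/2\le\alpha\le2/3$ and $n\ge p$. Let $A$ be a non-singular $n\times n$ matrix over a field, with exact arithmetic and zero tests at unit cost. Each of the decompositions \eqref{e-forms} can be computed deterministically on $p$ BSP processors with computation, communication and synchronization costs
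\[
W=O(n^3/p),\qquad H=O(n^2/p^\alpha),\qquad S=O(p^\alpha).
\]
\end{theorem}

In this paper, we give a new proof of Theorem~\ref{t-main}. We build the factors by a scalar rule with two cases, and apply this rule to square tiles, one antidiagonal of tiles at a time. All antidiagonals obey the same cost bound, so the total cost is that bound times the number of antidiagonals. The proof needs no recursion, banded matrices, products of elimination matrices or recurrence relations. It does not rely on any cited result, not even on a parallel matrix multiplication algorithm.

\section{Existing work}

Two algorithms are given in \cite{EKT}. The bounds of Theorem~\ref{t-main} are those of the strip-recursive algorithm, which halves an antidiagonal strip, reduces the halves in turn, and combines the results by parallel multiplication of banded matrices. The block-recursive algorithm follows Malaschonok \cite{Mal}; its bounds are weaker than the case $\alpha=2/3$ of the theorem. The same trade-off as in the theorem was established earlier for generic pairwise elimination by Tiskin \cite{Tis}. We know of no proof of Theorem~\ref{t-main} other than that of \cite{EKT}, from which we retain the idea of advancing by antidiagonals.

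Our scalar rule adapts the Doolittle--Crout method (see e.g.\ \cite{Hig}) to the $LPU$ decomposition, an account of which is given by Strang \cite{Str}. Dumas et al.\ \cite{DPS} study the pivot search orders that reveal $P$, including the product order on positions, and give a Crout variant of elimination. Wavefront schedules are a standard technique, and tiled elimination over finite fields appears e.g.\ in Linton et al.\ \cite{Lin}.

Splitting the inner dimension of a matrix product among layers of processors is the principle behind the matrix multiplication of McColl and Tiskin \cite{MT} and the 2.5D $LU$ algorithm of Solomonik and Demmel \cite{SD}. Solomonik et al.\ \cite{SBDH} keep replicated factors in place and postpone each update until it is needed, as we do. Kwasniewski et al.\ \cite{Kwa} avoid moving the pivot rows; their analysis takes the pivots to be evenly spread with high probability (see also Tang \cite{Tan}). We enforce an even spread on every input by a variant of greedy online edge colouring \cite{BMN}. Obtaining inverses by bordering a matrix with identity blocks is folklore. Our contribution is to combine these ideas into a short proof.

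\section{Bulk Synchronous Parallelism}

A BSP computer \cite{Val} has $p$ processors with local memories. It runs in supersteps separated by barriers, and a message sent in one superstep becomes available in the next. The computation cost of a superstep is the largest number of operations performed by one processor. Its communication cost is the largest number of words sent or received by one processor. Summing these over all supersteps gives $W$ and $H$, and $S$ is the number of supersteps. The running time is $W+gH+lS$, for machine parameters $g$ and $l$.

A word holds a field element or an index. As in \cite{EKT}, there is also a global memory, access to which counts as communication. We use it only for input and output.

\section{Wavefront algorithm}

We first compute the form $A=LPU$. The other two forms are derived from it in Subsection~\ref{s-forms}.

\subsection{Entrywise elimination}

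We look for a decomposition $A=LV$, where $V$ will play the role of $PU$. Initially $L=V=0$. As the computation proceeds, some entries of $V$ are marked as \emph{pivots}. To \emph{visit} position $(i,j)$, compute the residual $r=(A-LV)_{ij}$. If $r=0$, do nothing. Otherwise:
\begin{itemize}
\item[(a)] if column $j$ of $V$ contains a pivot $V_{kj}$, set $L_{ik}=r/V_{kj}$;
\item[(b)] if it does not, set $V_{ij}=r$; if moreover $L_{ii}=0$, set $L_{ii}=1$ and mark $V_{ij}$ as a pivot.
\end{itemize}
Every position is visited once. The order of visits must be \emph{admissible}: each row is traversed from left to right, and each column from top to bottom.

\begin{lemma}\label{l-rule}
Throughout the computation, $L$ is lower-triangular, and the pivots are the leftmost non-zero entries of the non-zero rows of $V$. No two pivots share a column, and no entry is assigned twice. At the end, $A=LV$.
\end{lemma}

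\begin{proof}
Entry $V_{ij}$ can only be assigned in the visit to $(i,j)$. Hence the rows of $V$ are filled from left to right, and $k<i$ in case (a). Therefore $L$ is lower-triangular, and $L_{ii}$ becomes $1$ exactly when row $i$ of $V$ receives its first non-zero entry, which becomes the only pivot of that row. Case (b) never adds a second pivot to a column. Entry $L_{ik}$ can only be assigned in the visit to $(i,j)$, where $V_{kj}$ is the pivot of row $k$. Thus no entry is assigned twice.

Now consider the effect of visiting $(i,j)$ on the product $LV$. Case (a) adds $r/V_{kj}$ times row $k$ of $V$ to row $i$ of the product. This adds $r$ at $(i,j)$, and changes nothing to its left. In case (b), changing $L_{ii}$ from $0$ to $1$, if required, can be done first; it has no effect, since row $i$ of $V$ is still zero. Setting $V_{ij}=r$ then adds $r$ times column $i$ of $L$ to column $j$ of the product. This adds $r$ at $(i,j)$, and changes nothing above it. So each visit makes its own residual zero, and preserves the residuals at all previously visited positions.
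\qed
\end{proof}

Since $A$ is non-singular, so is the final $V$, which therefore has a pivot in every row and every column. Let $P$ be the permutation matrix with ones at the pivot positions. Then $U=P^\top V$ is upper-triangular, and $A=LPU$.

\subsection{Tiles and colours}

Let
\[
s=\lfloor p^{\alpha/2}\rfloor,\qquad c=\lfloor p^{1-\alpha}\rfloor,\qquad q=s^2,\qquad b=n/q.
\]
Then $q=\Theta(p^\alpha)$, $qc=\Theta(p)$ and $qc\le p$. The conditions $\alpha\le2/3$ and $\alpha\ge1/2$ give, respectively,
\begin{equation}\label{e-range}
s\le c,\qquad c\le 4q.
\end{equation}
Until Subsection~\ref{s-forms}, we assume that $qc$ divides $n$, so that $c$ divides $b$.

Partition every $n\times n$ matrix $M$ into $b\times b$ \emph{tiles} $M[I,J]$, where $0\le I,J<q$. To \emph{process} tile $(I,J)$ means to visit its positions in row-major order. We process the tiles in order of increasing $I+J$, so the order of visits is admissible.

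In order to share the work, we give every pivot one of $c$ \emph{colours}. A pivot created in tile $(I,J)$ takes a colour that is least frequent among the earlier pivots lying in block row $I$ or block column $J$. The non-zero entries in column $k$ of $L$ and in row $k$ of $V$ \emph{belong} to the pivot of row $k$, and inherit its colour. By (a) and (b), no such entry is created before that pivot. Entries of $L$ and $V$ are stored and sent only if they are non-zero, and always together with their indices, colour and pivot mark.

\begin{lemma}\label{l-colour}
Each block row and each block column contains at most $2b/c$ pivots of any one colour.
\end{lemma}

\begin{proof}
When a pivot is created, its block row and block column together contain fewer than $2b$ earlier pivots. The chosen colour occurs among them fewer than $2b/c$ times, and $2b/c$ is an integer.
\qed
\end{proof}

The \emph{context} of tile $(I,J)$ consists of the entries of $L[I,I]$, and of those entries in block column $J$ of $V$ that belong to pivots in that block column. It has at most $2b^2$ entries.

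\begin{lemma}\label{l-tile}
Given the current context and the current residual tile $R=(A-LV)[I,J]$, one processor can process tile $(I,J)$ in $O(b^3)$ operations. This creates at most $2b^2/c$ entries of any one colour in each of $L$ and $V$.
\end{lemma}

\begin{proof}
The processor keeps $R$ and the context up to date. In a visit to $(i,j)$, it finds $r$ in $R$, and it finds $L_{ii}$ and the pivot of column $j$, if any, in the context. As in the proof of Lemma~\ref{l-rule}, the visit changes either one row of $R$ by a multiple of row $k$ of $V$ restricted to block column $J$, or one column of $R$ by a multiple of a column of $L[I,I]$. Both vectors are in the context. So are the colours of all pivots in block column $J$ and, through the diagonal of $L[I,I]$, of all pivots in block row $I$. A visit, including the choice of a colour, thus takes $O(b+c)=O(b)$ operations.

The new entries of $L$ lie in block row $I$ and belong to pivots in block column $J$. The new entries of $V$ lie in block column $J$ and belong to pivots in block row $I$. In either matrix there are at most $b$ new entries per pivot, so Lemma~\ref{l-colour} gives the stated bound.
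\qed
\end{proof}

\subsection{Wavefront scheme}

The algorithm runs in stages $t=0,\dots,2q-2$, where stage $t$ processes the tiles with $I+J=t$. Processing tile $(I,J)$, including the colouring, reads and changes the factors only in block row $I$ of $L$ and block column $J$ of $V$. Hence the tiles of one stage are independent, and can be processed simultaneously.

Label $qc$ of the processors by triples $(x,y,z)$, where $0\le x,y<s$ and $z\in\{0,\dots,c-1\}$ is a colour. We call processor $(x,y,z)$ \emph{member} $z$ of \emph{team} $(x,y)$; member $0$ is the team's \emph{leader}. Tile $(I,J)$ is assigned to team
\[
(x,y)=\bigl(I\bmod s,\ \lfloor J/s\rfloor\bigr).
\]
A team has at most one tile in each stage (Figure~\ref{f-teams}). Indeed, $y$ confines $J$, and therefore $I=t-J$, to $s$ consecutive values, of which $x$ selects one.

\begin{figure}[tb]
\[
\renewcommand{\arraystretch}{1.4}
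\setlength{\arraycolsep}{5pt}
\begin{array}{|c|c|c|c|}
\hline
0,0&0,0&0,1&\mathbf{0,1}\\ \hline
1,0&1,0&\mathbf{1,1}&1,1\\ \hline
0,0&\mathbf{0,0}&0,1&0,1\\ \hline
\mathbf{1,0}&1,0&1,1&1,1\\ \hline
\end{array}
\]
\caption{\label{f-teams}Assignment of tiles to teams for $s=2$, with stage $t=3$ in bold}
\end{figure}

We maintain the following invariant, which holds trivially at the start.
\begin{quote}
Between stages, processor $(x,y,z)$ holds all entries of colour $z$ in the block rows $I$ of $L$ with $I\bmod s=x$, and in the block columns $J$ of $V$ with $\lfloor J/s\rfloor=y$.
\end{quote}
A stage consists of four supersteps. A team that has a tile $(I,J)$ in this stage acts as follows; the other teams only receive data in superstep 4.

\paragraph{1. Partial products}
Member $z$ multiplies the colour-$z$ columns of $L$, restricted to block row $I$, by the corresponding rows of $V$, restricted to block column $J$. By the invariant, this is a local computation. The $c$ resulting $b\times b$ matrices add up to $(LV)[I,J]$. Each member cuts its matrix into $c$ slices of $b/c$ rows, and sends slice $z'$ to member $z'$, for every $z'$.

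\paragraph{2. Residual}
Member $z$ reads slice $z$ of $A[I,J]$ and subtracts the $c$ slices it has received, obtaining slice $z$ of $R$. It sends this slice to the leader, together with the colour-$z$ entries of the context, which it holds by the invariant.

\paragraph{3. Elimination}
The leader processes the tile as in Lemma~\ref{l-tile} and outputs the new entries of $L$ and $V$. For every $z$, it sends the new entries of colour $z$ to member $z$.

\paragraph{4. Distribution}
Processor $(x,y,z)$ forwards its new entries of $L$ to the $s$ processors $(x,*,z)$, and its new entries of $V$ to the $s$ processors $(*,y,z)$. This restores the invariant.

\paragraph{Summary}
The stages carry out all the visits in an admissible order, so they output $L$ and $V$ with $A=LV$, by Lemma~\ref{l-rule}. Finally, each processor takes at most $\lceil n/p\rceil$ rows of $V$, locates their pivots, and writes the corresponding rows of $P$ and $U=P^\top V$.

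\subsection{Cost analysis}

In every superstep of a stage, a processor sends and receives $O(b^2)$ words. In superstep 1, it sends and receives $c$ slices of size $b^2/c$. In superstep 2, a whole team moves only a tile of $A$, the tile $R$ and the context. In superstep 3, there are at most $4b^2$ new entries per team, by Lemma~\ref{l-tile}. In superstep 4, a processor sends and receives at most $2s$ messages. By Lemma~\ref{l-tile}, each has at most $2b^2/c$ entries, and $2s\cdot 2b^2/c\le4b^2$ by \eqref{e-range}.

By Lemma~\ref{l-colour}, there are at most $q\cdot 2b/c=2n/c$ pivots of each colour. The product in superstep 1 therefore takes $O(b^2n/c)$ operations. This bound also covers a scan of the processor's stored entries, as there are at most $2n/s=2sb\le2b^2$ of them per pivot. Superstep 3 takes $O(b^3)$ operations, which is $O(b^2n/c)$ because $b=n/q\le 4n/c$ by \eqref{e-range}. The remaining work in a stage is $O(b^2)$.

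There are $2q-1$ stages. Initializing the output to zero and forming $P$ and $U$ add $O(1)$ supersteps, with computation and communication $O(n^2/p)$. Altogether,
\begin{align*}
W&=O(q\cdot b^2n/c)=O\bigl(n^3/(qc)\bigr)=O(n^3/p),\\
H&=O(q\cdot b^2)=O(n^2/q)=O(n^2/p^\alpha),\\
S&=O(q)=O(p^\alpha).
\end{align*}

\subsection{Other sizes and forms}\label{s-forms}

Suppose that $A$ is the top-left block of a non-singular matrix $M$, and that we have an $LPU$ decomposition
\[
M=\begin{pmatrix}L&0\\X&*\end{pmatrix}
\begin{pmatrix}P&P'\\P''&*\end{pmatrix}
\begin{pmatrix}U&Y\\0&*\end{pmatrix}.
\]
Then $A=LPU$. Thus $P$ is a non-singular block of a permutation matrix. It is therefore a permutation matrix itself, and $P'$, $P''$ are zero.

To remove the divisibility assumption, take $M=\mathrm{diag}(A,\Id)$, where the identity block $\Id$ brings the size up to the next multiple of $qc$. Since $qc\le p\le n$, the size at most doubles.

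To obtain the third form in \eqref{e-forms}, take
\[
M=\begin{pmatrix}A&\Id\\ \Id&0\end{pmatrix}.
\]
Its off-diagonal blocks give $LPY=\Id$ and $XPU=\Id$. Hence $PY=L^{-1}$ is lower-triangular, $XP=U^{-1}$ is upper-triangular, and $(PY)A(XP)=P$.

To obtain the first form, let $Z$ be the antidiagonal permutation matrix, and decompose $ZA=LPU$. Then $A=(ZLZ)(ZP)U$, where $ZLZ$ is upper-triangular.

Each of these reductions runs the algorithm once on a matrix of size $O(n)$. Apart from that, it only copies and permutes rows and columns, which takes $O(1)$ supersteps with computation and communication $O(n^2/p)$. This completes the proof of Theorem~\ref{t-main}.

\begin{remark}
The computation of $A=LV$ does not use non-singularity. For an arbitrary square $A$, let $E$ have ones at the pivot positions and zeros elsewhere, and replace the zero diagonal entries of $L$ and of $U=E^\top V$ by ones. This preserves $LV=A$ and $EU=V$. Within the same costs, we thus obtain a generalized Bruhat decomposition $A=LEU$ \cite{Mal}, with $L$, $U$ non-singular triangular matrices and $E$ a subpermutation matrix.
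\end{remark}

\section{Conclusion}

The trade-off of \cite{EKT} for Bruhat decomposition is attained, over its whole range, by one loop of $O(p^\alpha)$ stages with four supersteps each. Correctness rests on the fact that a visit cancels one residual without disturbing the earlier ones. Load balance rests on a greedy colouring of the pivots. Each end of the range of $\alpha$ has a direct meaning: $\alpha\ge1/2$ makes a tile small enough for one processor to eliminate, and $\alpha\le2/3$ makes distributing the new entries no more expensive, up to a constant factor, than sending one tile. The algorithm relies on exact zero tests, and we make no claim about its numerical stability.

\end{document}
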